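# Order-Optimal Kernel-Based Planning with Local Simulator Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study planning in a discounted Markov decision process whose action-value functions lie in a reproducing kernel Hilbert space, using a simulator that can only be restarted from states it has already produced. The regression design must then be discovered along rollouts that the regression itself steers. Known query bounds are cubic in the effective dimension $d$ of the kernel, or quadratic for linear features. We propose an algorithm, CoinPlan, that finds an $\epsilon$-optimal policy with $\tilde O(d\,\mathrm{poly}(H)/\epsilon^2)$ queries, where $H$ is the effective horizon. The bound holds for every kernel and every accuracy, and is polylogarithmic in the number of actions. For the Matérn-$\nu$ kernel in $D$ dimensions and fixed $H$, it shows that the minimax query complexity is $\tilde\Theta(\epsilon^{-2-D/\nu})$, as for the corresponding bandit problem. The algorithm uses its regression estimates only to generate coin flips whose distribution is almost independent of those estimates, which makes fixed-design confidence bounds applicable.

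## 1 Introduction

Computing a good policy from a simulator is a basic task in reinforcement learning. When the state space is large, kernel regression is a standard way to generalise between states. Its statistical cost is described by an effective dimension $d$, which usually grows as the target accuracy $\epsilon$ shrinks.

Many simulators cannot be initialised at an arbitrary state, but can return to a saved one. Yin et al. (2022) formalised this as *local access*. Planners in this model start from one state, run rollouts, and add a state-action pair to their design whenever its prediction is uncertain.

For kernel bandits, $\tilde O(d/\epsilon^2)$ samples suffice, because the design can be chosen independently of the noise in the observations used for regression. Under local access, the noise determines the rollout policy, and the rollout policy determines the design. Existing analyses therefore treat the regression errors as worst-case, and lose at least a factor of $d$. For the Matérn kernel we have $d\approx\epsilon^{-D/\nu}$, so this loss has left the exponent of the query complexity undetermined.

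We show that the loss is avoidable. Our planner consists of modules, each with its own regression estimate. A module answers a request with one random sign, whose mean is a function of the *true* soft-optimal values. Its estimate makes this sign cheap to generate, but has a negligible effect on its distribution. The caller thus learns essentially nothing about the noise in the estimate, and later requests cannot adapt to that noise. We obtain the estimates by starting at a high temperature, where a constant is accurate enough, and cooling gradually.

**Applications:** Local access is available in any simulator that supports checkpoints. An example is a physics engine, in which most coordinate vectors describe impossible configurations, so that valid states have to be found by simulation (Yin et al., 2022). Matérn kernels model finite smoothness of the values in such problems.

**Related Work:** The table lists bounds for local planning when the action-value functions of all policies are realisable. We rescale values to $[0,1]$ and omit logarithms.

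| Work | Function class | Queries |
|---|---|---|
| Yin et al. (2022) | linear | $d^3H^6/\epsilon^2$ |
| Weisz et al. (2022) | linear | $d^2H^4/\epsilon^2$ |
| Tkachuk et al. (2023) | kernel | $d^3H^6/\epsilon^2$ |
| Theorem 1 | kernel | $dH^8/\epsilon^2$ |

Weisz et al. (2022) also prove an $\Omega(d^2/\epsilon^2)$ lower bound, with no restriction on the number of actions. When any state may be queried, Lattimore et al. (2020) treat linear realisability, and Yeh et al. (2023) obtain order-optimal kernel rates under an assumption on the transitions. Online kernel-based learning is a separate line of work (Vakili, 2024; Hu and Simchi-Levi, 2026), which typically places structure on the transitions or on Bellman backups.

In bandits, independence between design and noise was exploited by Auer (2002), Valko et al. (2013) and Vakili et al. (2021a). Lattimore (2023) showed that sequential designs can force wider confidence intervals.

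Our construction uses several known ideas:

- The soft maximum is the mellowmax operator of Asadi and Littman (2017). Grill et al. (2019) linearise a soft maximum around a rough estimate, so that only one action needs to be followed.
- Meunier et al. (2025) debias soft Bellman operators by multilevel Monte Carlo. Foster et al. (2025) use linear soft-optimal values and resets in finite-horizon problems.
- Our correction step is a Bernoulli factory (Keane and O'Brien, 1994; Dughmi et al., 2017). Its recursion resembles branching representations of nonlinear equations (Henry-Labordère, 2012).
- Jin et al. (2025) reuse samples in optimisation by making a subroutine's output nearly independent of them.

**Contributions:**

- We give a local planner whose query bound is linear in the effective dimension. There is no additional term of higher degree in $d$, which matters because $d$ can be an arbitrarily large power of $1/\epsilon$.
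- We require only the soft-optimal action-value functions to be approximately realisable.
- We determine the minimax dependence on $\epsilon$ for every Matérn kernel, up to logarithmic factors.

## 2 Problem Statement

We consider a Markov decision process (MDP) with a measurable state space, $A\ge2$ actions, an initial state $s_0$, and a discount factor $\gamma\in[1/2,1)$. Let $H=1/(1-\gamma)$. A *query* at $z=(s,a)$ returns a fresh sample $(R,S')$ of the reward $R\in[0,1]$ and the next state. The queried state $s$ must be $s_0$ or the result of an earlier query.

The values $v^\pi$ and $q^\pi$ of a policy are expectations of $(1-\gamma)\sum_{t\ge0}\gamma^tR_t$, so they lie in $[0,1]$. The optimal value function is $v^*$.

**Goal:** Given $\epsilon,\delta\in(0,1)$, we seek a stationary policy $\hat\pi$ that is *$\epsilon$-optimal*, meaning $v^{\hat\pi}(s_0)\ge v^*(s_0)-\epsilon$, with probability at least $1-\delta$. The cost is the number of queries.

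**Assumptions:** For $x\in\mathbb R^A$ and a temperature $\eta>0$, define
$$M_\eta(x)=\eta\log\Big(\frac1A\sum_a e^{x_a/\eta}\Big),\qquad p_\eta(x)_a=\frac{e^{x_a/\eta}}{\sum_{a'}e^{x_{a'}/\eta}},$$
and let $M_0(x)=\max_a x_a$. Since $M_\eta$ is 1-Lipschitz in the supremum norm, the equations
$$Q_\eta(z)=\mathbb E_z\big[(1-\gamma)R+\gamma V_\eta(S')\big],\qquad V_\eta(s)=M_\eta(Q_\eta(s,\cdot))\tag{1}$$
have a unique bounded solution. It takes values in $[0,1]$, and at temperature zero $V_\eta=v^*$.

The planner can evaluate a measurable kernel $k$ on the state-action pairs of observed states. We assume $k(z,z)\le1$, and write $\phi$ for its feature map and $\|\cdot\|_k$ for the norm of its reproducing kernel Hilbert space (RKHS). A bound $B\ge1$ is known.

**Assumption 1.** For every $\eta>0$, there is an $f_\eta$ with $\|f_\eta\|_k\le B$ and $\|f_\eta-Q_\eta\|_\infty\le\zeta$.

**Difference to Existing Settings:** Yin et al. (2022) and Tkachuk et al. (2023) assume such an approximation for $q^\pi$, for every stationary policy $\pi$. This implies Assumption 1. Indeed, $M_\eta(x)$ lies between the mean and the maximum of $x$. Some state-dependent mixture $\pi$ of the uniform and greedy policies therefore satisfies $V_\eta(s)=\langle\pi(s),Q_\eta(s,\cdot)\rangle$, and (1) gives $Q_\eta=q^\pi$.

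On finite state spaces it is enough to assume this for deterministic policies, as Weisz et al. (2022) do. Their value functions contain all the others in their convex hull (Dadashi et al., 2019).

## 3 Proposed Algorithm

**Regression Model:** Fix $\lambda>0$. For a design $z_1,\dots,z_r$ with labels $\mathbf y$, Gram matrix $\mathbf G$ and $\mathbf k(z)=(k(z_i,z))_i$, set
$$u(z)=(\mathbf G+\lambda I)^{-1}\mathbf k(z),\qquad \mu(z)=u(z)^\top\mathbf y,\qquad \sigma^2(z)=k(z,z)-u(z)^\top\mathbf k(z).$$
We call $z$ *covered* if $\sigma^2(z)\le\lambda$. Adding $z$ to the design covers it, and covered points stay covered.

The *effective dimension* $d(\lambda)$ is the greatest length of a sequence in which no point is covered by its predecessors. Such a sequence satisfies $r\log2\le\log\det(I+\mathbf G/\lambda)$, so $d(\lambda)$ is controlled by the critical information gain used by Tkachuk et al. (2023). The algorithm takes as input any integer $d\ge\max\{1,d(\lambda)\}$.

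**Parameters:** Set
$$\eta_*=\frac{\epsilon}{2H\log A},\quad \alpha=\frac1{32H},\quad \kappa=\frac{\alpha}{40H\log A},\quad K=\Big\lceil\frac{\log(4/(\alpha\eta_*))}{\log(1+\kappa)}\Big\rceil .$$
For each *level* $\ell=0,\dots,K$, let
$$\eta_\ell=(1+\kappa)^{K-\ell}\eta_*,\qquad w_\ell=\alpha\eta_\ell,\qquad \tau_\ell=w_\ell/8 .$$
From now on, $Q_\ell,V_\ell,M_\ell,p_\ell$ refer to temperature $\eta_\ell$. Note that $\tau_0\ge1/2$. We take
$$\lambda=\Big(\frac{\tau_K}{5B}\Big)^2=\Big(\frac{\epsilon}{2560\,BH^2\log A}\Big)^2.\tag{2}$$
For a sufficiently large absolute constant $C_0$, let $\iota=\lceil C_0\log(dAH/(\epsilon\delta))\rceil$ and
$$L=\lceil H\iota\rceil,\quad J=\iota L,\quad m=\lceil144\iota/w_K^2\rceil,\quad n=2^{14}\iota,\quad n_0=\lceil8\iota/\epsilon\rceil.$$

A *pattern* is a nonempty sequence $\omega=(\omega_1,\dots,\omega_r)$ of positive integers other than $(1)$. Its weight is $\mathrm{wt}(\omega)=r^{-1}\prod_h\alpha^{\omega_h}/\omega_h!$. The weights sum to $W(\alpha)$, where $W(x)=-\log(2-e^x)-x$. Put $\rho_\ell=\eta_\ell W(\alpha)$.

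A *sign* is a $\{-1,1\}$-valued random variable. We write $\mathrm{clip}$ for projection onto $[-1,1]$, and $\mathrm{avg}_i$ for the average over $i=1,\dots,m$.

**Predictors:** A *level-$\ell$ predictor* is meant to estimate $Q_\ell$ to within $\tau_\ell$. At level 0 it always returns $1/2$. At level $\ell\ge1$ it keeps its own design, initially empty. When asked about $z$, it first adds $z$ with the label $\mathrm{Label}_{\ell-1}(z)$ if $z$ is uncovered, and then returns $\mu(z)$. Each predictor obtains at most $d$ labels.

**Modules:** Each level $\ell<K$ has modules $\mathrm{Flip}_{\ell,1},\dots,\mathrm{Flip}_{\ell,J}$. Each owns a separate level-$\ell$ predictor, which persists between calls. On a *request* $x=(t,b,w,s_{1:m})$, a module aims to return a sign with mean
$$\mathrm{val}(x)=\frac{b+\gamma^t\,\mathrm{avg}_iV_\ell(s_i)}{w}.\tag{3}$$
By convention, $\mathrm{Flip}_{\ell,J+1}$ returns a fair sign.

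> **$\mathrm{Flip}_{\ell,j}(t,b,w,s_{1:m})$**
>
> 1. Obtain the predictions $g_i(a)$ at $(s_i,a)$ for all $i,a$. Let $\pi_i=p_\ell(g_i)$.
> 2. *Correction.* With probability $\gamma^t\rho_\ell/w$, do the following. Draw $i$ uniformly, a pattern $\omega$ with probability $\mathrm{wt}(\omega)/W(\alpha)$, and independent actions $a_1,\dots,a_r\sim\pi_i$. For each $h\le r$, make $\omega_h$ calls to $\mathrm{Coin}_{\ell,j+1}((s_i,a_h),g_i(a_h),w_\ell)$. Return $(-1)^{r-1}$ times the product of all the answers.
> 3. *Advance.* Otherwise, independently for each $i$, draw $a_i\sim\pi_i$ and query $(s_i,a_i)$ to obtain $(R_i,s_i')$. Set
> $$b'=b+\gamma^t\,\mathrm{avg}_i\big[(1-\gamma)R_i+M_\ell(g_i)-\langle\pi_i,g_i\rangle\big],\qquad w'=w-\gamma^t\rho_\ell,$$
> and form $x'=(t+1,b',w',s'_{1:m})$. If $t<L$, return $\mathrm{Flip}_{\ell,j+1}(x')$. If $t=L$, return a sign with mean $\mathrm{clip}(b'/w')$.

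> **$\mathrm{Coin}_{\ell,j}(z,c,w)$**
>
> Query $z$ a total of $m$ times, obtaining $(R_i,s_i)$. Return $\mathrm{Flip}_{\ell,j}\big(1,(1-\gamma)\,\mathrm{avg}_iR_i-c,\,w,\,s_{1:m}\big)$.

By (1), the request formed by a coin satisfies
$$\mathbb E[\mathrm{val}(x)]=(Q_\ell(z)-c)/w.\tag{4}$$
A coin thus magnifies the difference between $Q_\ell(z)$ and the *centre* $c$. Labels are computed from coins alone.

> **$\mathrm{Label}_\ell(z)$**
>
> Set $c=1/2$, and let $E\ge0$ be the least integer with $2^Ew_\ell\ge4$. For $w=2^Ew_\ell,2^{E-1}w_\ell,\dots,w_\ell$, make $n$ calls to $\mathrm{Coin}_{\ell,1}(z,c,w)$, and then add $w$ times their average to $c$. Return $c$.

> **Algorithm 1: CoinPlan**
>
> 1. Create level-$K$ predictors $\mathsf P_0,\dots,\mathsf P_{L-1}$ and $\mathsf P_*$.
> 2. Run $(d+1)n_0$ episodes of $L$ steps from $s_0$. At step $t$ and state $s$, ask both $\mathsf P_t$ and $\mathsf P_*$ about $(s,a)$ for every $a$. Draw the action from $p_K(g)$, where $g$ contains the answers of $\mathsf P_t$.
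> 3. Return $\hat\pi(s)=p_K(\mu_*(s,\cdot))$, where $\mu_*$ is the final regression function of $\mathsf P_*$.

Every query respects local access. The output policy is stored as at most $d$ labelled points, and does not use the simulator.

**Note on Continuous Actions:** Suppose that every $q^\pi$ is realisable up to $\zeta$, and that rounding actions to a finite net moves $\phi(s,a)$ by at most $\chi$. By the performance difference identity, rounding a policy loses at most $H(B\chi+2\zeta)$. For a Matérn kernel on a cube, a net of size $\mathrm{poly}(BH/\epsilon)$ is therefore sufficient, and it costs only logarithmic factors in the query bound.

## 4 Theoretical Results

All proofs are in Appendix A. The notation $\tilde O$ hides polylogarithmic factors in $d,A,B,H,1/\epsilon$ and $1/\delta$. In the *Matérn case*, state-action pairs are represented by points of $[0,1]^D$, and $k$ is a fixed Matérn kernel of smoothness $\nu>0$. We first record standard bounds on the effective dimension.

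**Lemma 1.** *Let $\lambda\le1$. For $D$-dimensional linear features, $d(\lambda)=O(D\log(2+1/\lambda))$. In the Matérn case, $d(\lambda)=O(\lambda^{-D/(2\nu)}\log(2+1/\lambda))$.*

**Theorem 1.** *Let $\lambda$ be as in (2), let $d\ge\max\{1,d(\lambda)\}$, and suppose that Assumption 1 holds with*
$$\zeta\le\frac{\epsilon}{5120\,H^2\sqrt d\,\log A}.$$
*With probability at least $1-\delta$, CoinPlan returns an $\epsilon$-optimal policy and its number of queries is*
$$O\Big(\frac{dH^8}{\epsilon^2}\,\log^3A\;\log^8\frac{dAH}{\epsilon\delta}\Big).$$

In the Matérn case, Lemma 1 turns this into $\tilde O\big(H^8\epsilon^{-2}(BH^2/\epsilon)^{D/\nu}\big)$. The next theorem shows that the dependence on $\epsilon$ and $B$ is optimal. It adapts the usual bandit construction (Bull, 2011; Scarlett et al., 2017) to our setting.

**Theorem 2.** *Fix $\gamma$. Consider planners that, on every instance, return an $\epsilon$-optimal policy within $T$ queries with probability at least $3/4$.*

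*(i) In the Matérn case, for $B$ above and $\epsilon$ below constants depending on the kernel, $T=\Omega\big(\epsilon^{-2}(B/\epsilon)^{D/\nu}\big)$. The instances have $O((B/\epsilon)^{D/\nu})$ actions.*

*(ii) For linear features of dimension $D\ge8$, with $A=D$, $B=\sqrt D$ and $\epsilon\le1/16$, we have $T\ge D/(256\epsilon^2)$.*

*Both statements hold even when every $q^\pi$ is exactly realisable.*

**Dependence on $d$ and $\epsilon$:** For fixed $H$ and $B$ and polynomially many actions, the minimax query complexity in the Matérn case is
$$\tilde\Theta(\epsilon^{-2-D/\nu}).$$
The cubic bound of Tkachuk et al. (2023) gives the exponent $2+3D/\nu$. A kernel analogue of the quadratic bound of Weisz et al. (2022) would give $2+2D/\nu$. For linear features, Theorem 1 shows that a quadratic lower bound in the dimension requires superpolynomially many actions.

**Dependence on $H$ and $\zeta$:** We do not obtain the optimal dependence on the horizon. Up to logarithms, our bound improves on the earlier kernel bound when $d\gg H$, and on the best earlier linear bound when $d\gg H^4$. In the Matérn case, both conditions hold once $\epsilon$ is small. Our condition on $\zeta$ is stricter than that of Weisz et al. (2022) by a factor of $\tilde O(H)$.

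## 5 Conclusion

We have shown that kernel-based planning with local access attains the bandit rate in the accuracy and the effective dimension, up to logarithms and a polynomial in the horizon. The result is theoretical, and its constants are too large for direct use. Open directions include (i) reducing the power of $H$, and (ii) obtaining the same guarantee without resets, on which our correction step depends.

# Appendix

## A Proofs

### A.1 Auxiliary Results

We use the variational formula
$$M_\eta(x)=\max_p\{\langle p,x\rangle-\eta\,\mathrm{KL}(p\,\|\,\mathrm{uniform})\},$$
whose maximiser is $p_\eta(x)$. The divergence lies in $[0,\log A]$, so
$$-\eta\log A\le M_\eta(x)-\langle p_\eta(x),x\rangle\le0.\tag{5}$$

**Lemma 2.** *For temperatures $\eta,\eta'\ge0$, both $\|V_\eta-V_{\eta'}\|_\infty$ and $\|Q_\eta-Q_{\eta'}\|_\infty$ are at most $H|\eta-\eta'|\log A$. In particular, $\|Q_\ell-Q_{\ell-1}\|_\infty\le\tau_\ell/5$ and $v^*\le V_K+\epsilon/2$.*

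*Proof.* The variational formula gives $|M_\eta-M_{\eta'}|\le|\eta-\eta'|\log A$. Hence $\|V_\eta-V_{\eta'}\|_\infty\le|\eta-\eta'|\log A+\|Q_\eta-Q_{\eta'}\|_\infty$. By (1), $\|Q_\eta-Q_{\eta'}\|_\infty\le\gamma\|V_\eta-V_{\eta'}\|_\infty$. Combine the two inequalities and substitute the parameters. ∎

For $0\le x\le1/8$ we have $W'(x)=2(e^x-1)/(2-e^x)\le4x$, and so $W(x)\le2x^2$. It follows that
$$H\rho_\ell\le2H\alpha w_\ell=w_\ell/16.\tag{6}$$
Thus a coin started with $w\ge w_\ell$ keeps a width of at least $15w/16$ while it advances, and the probabilities in Flip are well defined.

**Lemma 3.** *Let $\|g-Q_\ell(s,\cdot)\|_\infty\le\tau_\ell$, $\pi=p_\ell(g)$ and $y_a=(Q_\ell(s,a)-g(a))/w_\ell$. The remainder*
$$\Delta=V_\ell(s)-M_\ell(g)-\langle\pi,Q_\ell(s,\cdot)-g\rangle$$
*satisfies*
$$\frac{\Delta}{\rho_\ell}=\mathbb E\Big[(-1)^{r-1}\prod_{h=1}^ry_{a_h}^{\omega_h}\Big],$$
*where $\omega$ and $a_1,\dots,a_r$ are drawn as in a correction. In particular, $|\Delta|\le\rho_\ell$.*

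*Proof.* From the definition of $M_\ell$,
$$\Delta/\eta_\ell=\log\Big(\sum_a\pi_ae^{\alpha y_a}\Big)-\alpha\sum_a\pi_ay_a.$$
Write the argument of the logarithm as $1+v$, where $v=\sum_{j\ge1}(\alpha^j/j!)\sum_a\pi_ay_a^j$, and expand $\log(1+v)=\sum_{r\ge1}(-1)^{r-1}v^r/r$. The expansion converges absolutely, since $|y_a|\le1$ and $e^\alpha-1<1$. The term indexed by $(1)$ cancels the linear part. What remains is
$$\sum_\omega(-1)^{r-1}\,\mathrm{wt}(\omega)\prod_h\sum_a\pi_ay_a^{\omega_h}.$$
Dividing by $W(\alpha)$ proves the claim. ∎

### A.2 Proof of Theorem 1 (Upper Bound)

Call a quantity *negligible* if it is at most $e^{-\iota/2}$ times an absolute polynomial in $d,A,H,1/\epsilon$ and $\iota$. Each of $K,J,L,m,n,n_0,1/w_K$ is bounded by such a polynomial. Let
$$\theta=8e^{-\iota}/w_K.$$
For large $C_0$, we have $\theta\le1/(80\sqrt d)$ and $e^{-\iota}\le\epsilon/8$, and Label has at most $\iota$ stages.

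**Guarded and hybrid processes.** A module is *ideal* if it answers $x$ with a fresh sign of mean $\mathrm{clip}(\mathrm{val}(x))$ and does nothing else. The *guarded process* is an analytical device that differs from the algorithm in three ways:

- Each level-$\ell$ prediction at $z$ used in Flip or in an episode is first projected onto $[Q_\ell(z)-\tau_\ell,Q_\ell(z)+\tau_\ell]$.
- At the start of each stage of $\mathrm{Label}_\ell(z)$, the centre is projected onto $[Q_\ell(z)-w/8,Q_\ell(z)+w/8]$.
- Each $\mathrm{Flip}_{\ell,J+1}$ is ideal.

The function $\mu_*$ defining the output is not projected. In the guarded process, every level-$\ell$ coin satisfies
$$w\ge w_\ell,\qquad|Q_\ell(z)-c|\le w/8.\tag{7}$$

Number the $KJ$ modules by decreasing $\ell$, and within a level by increasing $j$. A module, including its predictor, only calls modules with higher numbers. We define two families of processes.

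- For $0\le h\le KJ$, $\mathcal H_h$ is the guarded process with all modules numbered above $h$ made ideal. Thus $\mathcal H_{KJ}$ is the guarded process itself.
- For $h\ge1$, $\mathcal H_h'$ is $\mathcal H_h$ with one change: module $h$ performs Step 1, discards the predictions, and gives an ideal answer.

Removing the predictor of module $h$ from $\mathcal H_h'$ gives $\mathcal H_{h-1}$. Property (7) and the next two lemmas hold in all of these processes.

**The number of coins.** A *root* is a coin called by Label. There are at most $KJ$ predictors of positive level, so the number of roots is at most
$$N=KJd\iota n.$$
The *children* of a coin are the coins called by its correction, if it has one. A *family* consists of a root and its descendants.

**Lemma 4.** *Given the past when a root is called, its family has more than $j$ members with probability at most $e^{-j/2}$. Hence the expected total number of coins is at most $3N$.*

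*Proof.* Let $w^{(t)}$ be a coin's width at step $t$. It advances from that step with probability $w^{(t+1)}/w^{(t)}$, unless the module is ideal. It therefore reaches step $t$ with probability at most $w^{(t)}/w^{(1)}$. The probability of a correction is then at most
$$\sum_t\gamma^t\rho_\ell/w^{(1)}\le HW(\alpha)/\alpha.$$
Since $\sum_\omega\mathrm{wt}(\omega)e^{\omega_1+\dots+\omega_r}=W(e\alpha)$, the number $\xi$ of children satisfies, given the past,
$$\mathbb E[e^\xi]\le1+HW(e\alpha)/\alpha\le1+e^2/16<3/2.$$
Order the family by starting time. If it has more than $j$ members, then the first $j$ have at least $j$ children in total. By Markov's inequality, this has probability at most $(3/(2e))^j\le e^{-j/2}$. Finally, $\sum_{j\ge0}e^{-j/2}<3$. ∎

**The effect of clipping.** Define the *overshoot* $o(x)=|\mathrm{val}(x)-\mathrm{clip}(\mathrm{val}(x))|$. Each coin forms requests $x_1,x_2,\dots$ by successive advances. We include $x_{L+1}$, which is formed but not sent.

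**Lemma 5.** *Given the past when a coin is called, $\mathbb E[o(x_t)\mathbf 1\{x_t\text{ is formed}\}]\le\theta$ for each $t\le L+1$.*

*Proof.* Let the coin have level $\ell$ and arguments $(z,c,w)$. Let $s_{i,t}$ be the states in $x_t$, let $R_{i,0}$ be the initial rewards, and let $R_{i,t}$ be the rewards at step $t\ge1$. Write $g_{i,t}$, $\pi_{i,t}$ and $\Delta_{i,t}$ for the predictions, action distributions and remainders. Define
$$Z_{i,t}=V_\ell(s_{i,t})-\langle\pi_{i,t},Q_\ell(s_{i,t},\cdot)\rangle=M_\ell(g_{i,t})-\langle\pi_{i,t},g_{i,t}\rangle+\Delta_{i,t}.$$
Set $X_{i,0}=0$ and
$$X_{i,t}=(1-\gamma)\sum_{j=0}^{t-1}\gamma^jR_{i,j}+\gamma^tV_\ell(s_{i,t})-Q_\ell(z)+\sum_{j=1}^{t-1}\gamma^jZ_{i,j}.$$
We freeze these variables once the coin stops advancing.

By (1), the $X_{i,1}$ are independent and centred. An advance at step $t$ adds
$$\gamma^t\big[(1-\gamma)R_{i,t}+\gamma V_\ell(s_{i,t+1})-\langle\pi_{i,t},Q_\ell(s_{i,t},\cdot)\rangle\big].$$
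Given everything up to the decision to advance, these increments are also centred and independent across $i$.

By (5), (6) and $H\eta_K\log A\le1$,
$$|X_{i,t}|\le1+H\eta_\ell\log A+w_\ell/16\le3w_\ell/w_K=:C_\ell .$$
For $y=\pm w_K/12$, the product $\prod_i(1+yX_{i,t}/C_\ell)$ is therefore a nonnegative martingale with mean one. Since $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, the product is at least $\exp(my\,\mathrm{avg}_iX_{i,t}/C_\ell-my^2)$. Markov's inequality gives
$$\mathbb P\big(|\mathrm{avg}_iX_{i,t}|\ge w_\ell/2\big)\le2e^{-mw_K^2/144}\le2e^{-\iota}.\tag{8}$$

The numerator of $\mathrm{val}(x_t)$ equals
$$\mathrm{avg}_iX_{i,t}+(Q_\ell(z)-c)-\mathrm{avg}_i\sum_{j=1}^{t-1}\gamma^j\Delta_{i,j}.$$
By (6), (7) and Lemma 3, the last two terms have total magnitude at most $3w/16$, while the denominator is at least $15w/16$. Thus $o(x_t)=0$ outside the event in (8), and $o(x_t)\le16C_\ell/(15w)\le4/w_K$ always. Multiplying this bound by the probability in (8) gives $\theta$. ∎

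**Replacing a module.** The *outer view* of $\mathcal H_h$ records everything except the internal execution of Steps 2 and 3 of module $h$. In particular, it includes that module's labels, predictions and answers.

**Lemma 6.** *The outer views of $\mathcal H_h$ and $\mathcal H_h'$ are within total variation distance $\theta'=3N(L+2)\theta$.*

*Proof.* Consider a request $x$ to module $h$ in $\mathcal H_h$, and condition on the outer view up to the end of Step 1. Let $\Delta_i$ be the remainders at its states. All modules that it calls are ideal.

First ignore clipping and truncation. Given $i$, the pattern and the actions, the children in a correction are independent, with means given by (4). By Lemma 3, a correction contributes
$$\frac{\gamma^t\rho_\ell}{w}\cdot\frac{\mathrm{avg}_i\Delta_i}{\rho_\ell}$$
to the mean answer. An advance has probability $w'/w$. By (1), it contributes
$$\frac{w'}{w}\,\mathbb E[\mathrm{val}(x')]=\frac{b+\gamma^t\,\mathrm{avg}_i[V_\ell(s_i)-\Delta_i]}{w}.$$
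The two contributions sum to $\mathrm{val}(x)$, which does not depend on the predictions.

We now account for the ignored effects. Clipping changes the mean of each subordinate answer by at most its expected overshoot. A product of numbers in $[-1,1]$ changes by at most the sum of the changes in its factors. Truncation at $t=L$ changes the mean by at most $\gamma^{L+1}/w'\le\theta$. Hence the true conditional mean $\bar y(x)$ of the answer satisfies
$$|\bar y(x)-\mathrm{clip}(\mathrm{val}(x))|\le o(x)+\mathbb E\Big[\sum_{x'}o(x')\Big]+\theta\,\mathbf 1\{t=L\}.\tag{9}$$
Here $x'$ ranges over the requests formed during Steps 2 and 3, and the expectation is conditional.

Ideal modules have no memory, so Steps 2 and 3 affect the future only through the answer. The two outer views therefore evolve by the same rules, except for the means of these answers. Couple the answers maximally, one at a time. The probability of any disagreement is at most the expectation under $\mathcal H_h$ of the sum of (9) over all requests to module $h$.

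Each overshoot appears in this sum at most once, and each coin is truncated at most once. Lemmas 4 and 5 now give the bound $3N(L+2)\theta$. ∎

**Regression with an independent design.** When $\mathrm{Flip}_{\ell-1,1}$ is ideal, the $r$-th label of a level-$\ell$ predictor is a function of the labelled point and a fresh random *seed*. We may draw all of these seeds in advance.

**Lemma 7.** *Suppose that $\mathrm{Flip}_{\ell-1,1}$ is ideal, and that the sequence of points presented to a level-$\ell$ predictor is independent of its seeds. Condition on that sequence.*

*(a) With probability at least $1-2d\iota e^{-\iota}$, no projection changes a centre in any of its labels.*

*(b) At any fixed stage of its design, and for any fixed covered $z$, we have $|\mu(z)-Q_\ell(z)|\le\tau_\ell$ with probability at least $1-2e^{-\iota}$.*

*Proof.* The design depends only on the presented points, so it is now fixed, and the labels are independent.

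Within a stage of Label, the $n$ coins are independent given the centre. By (4) and Lemma 5, their mean is within $\theta$ of $(Q_{\ell-1}(z)-c)/w$. By Hoeffding's inequality, except with probability $2e^{-\iota}$, the next centre has error at most $w(\theta+\sqrt{2\iota/n})\le w/16$. This is the accuracy required at width $w/2$. The first centre needs no projection because its width is at least 4. A union bound proves (a).

For (b), also condition on the centre used in the last stage of each label. The label at $z_i$ is then the sum of three terms: $Q_{\ell-1}(z_i)$, a bias of magnitude at most $w_{\ell-1}\theta$, and independent centred noise that is sub-Gaussian with variance proxy $w_{\ell-1}^2/n$.

Expanding the square gives the identity (cf. Vakili et al., 2021a)
$$\sigma^2(z)=\Big\|\phi(z)-\sum_iu_i(z)\phi(z_i)\Big\|^2+\lambda\|u(z)\|_2^2.$$
At a covered point, the first term is at most $\lambda$, and $\|u(z)\|_2\le1$, so $\|u(z)\|_1\le\sqrt d$. Apply Assumption 1 to $Q_{\ell-1}$. Except with probability $2e^{-\iota}$,
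$$|\mu(z)-Q_\ell(z)|\le\|Q_\ell-Q_{\ell-1}\|_\infty+B\sqrt\lambda+(1+\sqrt d)\zeta+\sqrt d\,w_{\ell-1}\theta+w_{\ell-1}\sqrt{2\iota/n}.$$
Each of the five terms is at most $\tau_\ell/5$. For the first three, use Lemma 2, equation (2) and $\zeta\le\tau_K/(10\sqrt d)$. For the last two, use $w_{\ell-1}\le16\tau_\ell$, $\theta\le1/(80\sqrt d)$ and $n=2^{14}\iota$. ∎

For $h\ge1$, let $F_h$ be the event that a projection changes a prediction of module $h$, or a centre in one of its predictor's labels. At level 0 this cannot happen.

In $\mathcal H_h'$, the predictor of module $h$ affects nothing else, so Lemma 7 applies to it. Each coin visits the module at most once, so the expected number of predictions is at most $3NmA$. Therefore
$$\mathbb P_{\mathcal H_h'}(F_h)\le(6NmA+2d\iota)e^{-\iota}.\tag{10}$$

**The output policy.** Let $F_0$ be the event that $\hat\pi$ is not $\epsilon$-optimal, or that a projection changes a prediction or label centre belonging to a level-$K$ predictor.

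**Lemma 8.** *$\mathbb P_{\mathcal H_0}(F_0)$ is negligible.*

*Proof.* Give each step of each episode its own independent randomness. The states presented to $\mathsf P_t$ depend only on this randomness and on the seeds of $\mathsf P_0,\dots,\mathsf P_{t-1}$. The predictor $\mathsf P_*$ does not affect the episodes. Lemma 7 thus applies to all of these predictors, and a union bound shows that a projection is active with negligible probability.

Let $\pi^\circ(s)=p_K(Q_K(s,\cdot))$ and $\beta=e^{-\alpha/4}$. Since $2\tau_K/\eta_K=\alpha/4$,
$$\|g-Q_K(s,\cdot)\|_\infty\le\tau_K\quad\Longrightarrow\quad\beta\,\pi^\circ(s)\le p_K(g)\le\beta^{-1}\pi^\circ(s)\tag{11}$$
coordinatewise. For a set $U$ of states, let $T_U$ be its hitting time from $s_0$, and define
$$\mathrm{hit}(U)=\mathbb E_{\pi^\circ}\big[\beta^{T_U}\mathbf 1\{T_U<L\}\big].$$
This set function is monotone and subadditive. By the lower bound in (11), an episode visits any previously determined set $U$ with conditional probability at least $\mathrm{hit}(U)$.

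*Uncovered states.* Consider the set of states having an action that is uncovered for $\mathsf P_*$. This set only shrinks. An episode that visits the set, as it stood when the episode began, causes a new label.

Split the episodes into $d+1$ blocks of $n_0$. At least one block causes no label for $\mathsf P_*$. For each block, the probability that it starts with $\mathrm{hit}>\epsilon/8$ and causes no such label is at most $(1-\epsilon/8)^{n_0}\le e^{-\iota}$. Hence the final uncovered set $U_1$ satisfies $\mathrm{hit}(U_1)\le\epsilon/8$, except with probability $(d+1)e^{-\iota}$.

*Inaccurate states.* Let $U_2$ contain the states outside $U_1$ at which $\|\mu_*(s,\cdot)-Q_K(s,\cdot)\|_\infty>\tau_K$. Applying Lemma 7(b) along an independent trajectory of $\pi^\circ$ gives $\mathbb E[\mathrm{hit}(U_2)]\le2LAe^{-\iota}$. By Markov's inequality, $\mathrm{hit}(U_2)\le\epsilon/8$ except with negligible probability.

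*The value of $\hat\pi$.* Suppose that both bounds hold, and let $U=U_1\cup U_2$. The upper bound in (11) applies to $\hat\pi$ outside $U$, and $\gamma\le\beta^2$. Therefore
$$\mathbb E_{\hat\pi}\big[\gamma^{T_U}\mathbf 1\{T_U<L\}\big]\le\mathbb E_{\pi^\circ}\big[(\gamma/\beta)^{T_U}\mathbf 1\{T_U<L\}\big]\le\mathrm{hit}(U)\le\epsilon/4.$$
For $s\notin U$, (5) gives
$$\langle\hat\pi(s),Q_K(s,\cdot)\rangle\ge M_K(\mu_*(s,\cdot))-\tau_K\ge V_K(s)-2\tau_K.$$
Unrolling this inequality with (1) until time $\min\{T_U,L\}$, and using $V_K\le1$, we obtain
$$V_K(s_0)\le v^{\hat\pi}(s_0)+2H\tau_K+\epsilon/4+\gamma^L.$$
Here $2H\tau_K\le\epsilon/256$ and $\gamma^L\le\epsilon/8$. Since $v^*\le V_K+\epsilon/2$ by Lemma 2, the policy $\hat\pi$ is $\epsilon$-optimal. ∎

**Completing the proof.** For $j>h$, the event $F_h$ is determined by the outer view of $\mathcal H_j$, and does not involve the predictor of module $j$. Lemma 6 gives
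$$\mathbb P_{\mathcal H_j}(F_h)\le\mathbb P_{\mathcal H_j'}(F_h)+\theta'=\mathbb P_{\mathcal H_{j-1}}(F_h)+\theta'.$$
For $h\ge1$, it also gives $\mathbb P_{\mathcal H_h}(F_h)\le\mathbb P_{\mathcal H_h'}(F_h)+\theta'$. Summing these inequalities,
$$\mathbb P_{\mathcal H_{KJ}}\Big(\bigcup_{h=0}^{KJ}F_h\Big)\le\mathbb P_{\mathcal H_0}(F_0)+\sum_{h=1}^{KJ}\mathbb P_{\mathcal H_h'}(F_h)+(KJ+1)KJ\,\theta'.$$
This is negligible by (10) and Lemma 8. By Lemma 4, the probability that some family has more than $\iota$ members is at most $Ne^{-\iota/2}$. For a large enough absolute constant $C_0$, these probabilities sum to at most $\delta$.

Suppose that none of these events occurs. Each coin uses at most $L$ consecutive modules, so no family reaches index $J+1=\iota L+1$. No projection changes anything either. The algorithm and the guarded process therefore coincide when run with the same randomness, and the output is $\epsilon$-optimal.

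There are at most $N\iota$ coins, and each makes at most $m(L+1)$ queries of its own. The total number of queries is at most
$$N\iota m(L+1)+(d+1)n_0L.$$
We have $K=O(H^2\iota\log A)$, so $N=O(dH^3\iota^5\log A)$. Also $m=O(\iota H^4\epsilon^{-2}\log^2A)$ and $L=O(H\iota)$. The total is therefore $O(dH^8\epsilon^{-2}\iota^8\log^3A)$. ∎

### A.3 Proof of Lemma 1 (Effective Dimension)

We use the splitting argument of Vakili et al. (2021b). Suppose that every $\phi(z)$ is within distance $\sqrt\lambda/2$ of a subspace of dimension $p\ge1$. Take a sequence of $r$ points, none covered by its predecessors.

Projecting onto the subspace and its complement gives $\mathbf G=\mathbf G_1+\mathbf G_2$. Here $\mathbf G_1$ has rank at most $p$ and trace at most $r$, while $\mathrm{tr}\,\mathbf G_2\le r\lambda/4$. Thus
$$r\log2\le\log\det(I+\mathbf G/\lambda)\le p\log\Big(1+\frac r{p\lambda}\Big)+\frac r4,$$
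which implies $r=O(p\log(2+1/\lambda))$.

For linear features, take $p=D$. For the Matérn kernel, the noiseless posterior variance given a grid of spacing $h$ covering a neighbourhood of the cube is $O(h^{2\nu})$ throughout the cube (Wu and Schaback, 1993; Kanagawa et al., 2018, Section 5). This variance is the squared distance from $\phi(z)$ to the span of the grid features. We may therefore take $h=\Theta(\lambda^{1/(2\nu)})$ and $p=O(\lambda^{-D/(2\nu)})$. ∎

### A.4 Proof of Theorem 2 (Lower Bound)

Take one state, $A\ge8$ actions and $\epsilon\le1/16$. Rewards are Bernoulli with mean $1/2$, except that one action $a^*$ has mean $1/2+4\epsilon$. Every policy satisfies
$$q^\pi(a)=c_\pi+4\epsilon(1-\gamma)\mathbf 1\{a=a^*\}$$
for some $c_\pi\in[0,1]$. An $\epsilon$-optimal policy must give $a^*$ probability at least $3/4$.

Stop the planner after $T$ queries, and run it on the null instance in which all means are $1/2$. Fewer than $A/2$ actions receive more than $2T/A$ queries in expectation. The events $\{\hat\pi(a)\ge3/4\}$ are disjoint, so at most three of them have probability above $1/4$. Choose $a^*$ outside both groups.

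The probability of $\{\hat\pi(a^*)\ge3/4\}$ then differs by at least $1/2$ between the null instance and instance $a^*$. The divergence between the two transcripts is at most
$$\frac{2T}{A}\cdot\Big(-\frac12\log(1-64\epsilon^2)\Big)\le\frac{128\epsilon^2T}{A}.$$
Pinsker's inequality gives $T\ge A/(256\epsilon^2)$. Using one-hot features proves (ii).

For (i), place the actions on a grid of spacing $h\le1$ in $[0,1]^D$. The Matérn RKHS on $\mathbb R^D$ is norm-equivalent to the Sobolev space of order $\nu+D/2$ (Kanagawa et al., 2018). Let $\psi$ be a smooth function supported in the open unit ball, with $\psi(0)=1$. By scaling, $\|\psi((\cdot-a^*)/h)\|_k\le Ch^{-\nu}$, and this function equals $\mathbf 1\{a=a^*\}$ on the grid.

A fixed smooth, compactly supported function equal to one on the cube has norm at most $B/2$ once $B$ is large enough. Choosing $4\epsilon Ch^{-\nu}=B/2$ then makes every $q^\pi$ realisable with norm at most $B$. This gives $A=\Theta((B/\epsilon)^{D/\nu})$, which proves (i). ∎

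## B Further Discussion

### B.1 The Role of Separate Predictors

The states reached by a rollout depend on the predictions made at earlier steps. A predictor shared between steps would therefore choose part of its own design. With one predictor per module, its noise can influence its future inputs only through the module's answers, and Lemma 6 shows that this influence is negligible. This separation costs a factor of $\tilde O(H)$, and the temperature schedule costs $\tilde O(H^2)$.

### B.2 Computational Considerations

Each predictor stores at most $d$ points. A prediction or a rank-one update takes $O(d^2)$ arithmetic operations and $O(d)$ kernel evaluations. There are $O(A)$ predictions per simulator query, so the running time is $O(Ad^2)$ times the query bound. The dependence on $A$ is thus polylogarithmic for queries, but nearly linear for computation.
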